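\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage[breaklinks]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\zero}{\mathbb{0}}
\newcommand{\one}{\mathbb{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Minimizing maximum lateness in two-stage projects\\ with a parametric first stage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a two-stage scheduling problem in which two projects share their start times and due dates, and each project minimizes its maximum lateness. An arbitrary subset of the variables is set by the second-stage project and enters the first-stage problem as parameters. Krivulin and Sergeev solved the case where this subset is empty, and proposed the parametric case for further research. Using tropical algebra, we give an explicit feasibility criterion, the optimal value and all solutions of the parametric problem. For $N$ variables, the complete solution is computed deterministically in $N^{3}\log^{O(1)}N$ operations, although the solution set of the underlying tropical problem can have $\Omega(N^{3})$ connected components. We also show that this tropical problem with $\kappa\geq3$ stages is complete for level $\kappa-2$ of the polynomial hierarchy.
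\end{abstract}

\section{Introduction}

Temporal project scheduling assigns times to activities so that prescribed time lags and time windows are respected and a criterion such as makespan or maximum lateness is minimized \cite{DH02}. With one decision maker, such a problem is a linear program. With two decision makers, one of whom reacts optimally to the choices of the other, it is a bilevel linear program, and bilevel linear programming is strongly $NP$-hard in general \cite{HJS92,Jer85}.

Tropical algebra \cite{BCOQ93,But10} exploits the special form of temporal constraints, and often describes all optimal schedules by a formula. Such descriptions are known for problems with one criterion \cite{Kri15,Kri17}, with two criteria in the Pareto sense \cite{Kri20}, and, in the setting of pairwise comparisons, with lexicographically ordered criteria \cite{Kri22}. Sergeev and Liu \cite{SL19} studied tropical bilevel problems with tropically linear objectives and gave finite algorithms for them, without polynomial bounds.

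The work closest to ours is that of Krivulin and Sergeev \cite{KS22}. They minimize the maximum lateness of a second-stage project over the schedules that minimize the maximum lateness of a first-stage project. Their main result (Theorem~11 in the arXiv version) gives a feasibility criterion, the optimal value and all solutions. For $m$ tasks and $n$ workers, it is evaluated in $O(\min(m,n)^{2}\max(m,n)^{3})$ operations. Their first-stage problem does not depend on any second-stage decision. Its optimal value is therefore a constant, and the two stages can be solved one after the other. In their concluding section, they propose to study the problems with the same objectives in which the first stage has second-stage variables as parameters.

In this paper, we extend their theorem to that setting. Any subset of the start times and due dates may be fixed by the second stage, and the empty subset gives the problem of \cite{KS22}. We treat this as a case of a tropical problem with four arbitrary matrices of order $N$, where $N=m+n+1$ in the scheduling application, and obtain the following results.
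\begin{enumerate}
\item The feasibility criterion, the optimal value and the set of all solutions have explicit forms (Theorem~\ref{T:main}). They can be evaluated within the bound of \cite{KS22}, and the problem is solvable in strongly polynomial time.
\item The complete solution can also be computed deterministically in $N^{3}\log^{O(1)}N$ operations (Theorem~\ref{T:fast}). The solution set is a union of $O(N^{3})$ convex polyhedra, and can have $\Omega(N^{3})$ connected components (Proposition~\ref{P:components}).
\item With a fixed number $\kappa\geq3$ of stages, the decision problem is $\Sigma^{P}_{\kappa-2}$-complete (Theorem~\ref{T:stages}). This is one level below $\kappa$-level linear programming, which is $\Sigma^{P}_{\kappa-1}$-complete \cite{Jer85,SC26}.
\end{enumerate}
For the non-parametric problem alone, a nearly cubic bound already follows from classical parametric shortest path algorithms \cite{KO81,YTO91}, and we claim no novelty there.

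As in \cite{Kri15,KS22}, we represent the value of each objective by a parameter in a vector inequality. We combine this with the value function reformulation of bilevel problems \cite{Out90}, and split the problem along the linear pieces of the value function. A related enumeration of lower-level bases gives polynomial algorithms when the lower level has a fixed number of variables \cite{Den98}. Our main observation is that in the present problem, whatever the numbers of variables, there are only polynomially many pieces, and each of them changes a single entry of the constraint matrix. The fast algorithm uses Megiddo's parametric search \cite{Meg83a} and the hub sets of \cite{UY91,Zwi02}. We adapt the deterministic hub construction of Karczmarz and Sankowski \cite{KaSa21} so that it serves all values of a parameter at once.

Section~\ref{s:scheduling} states the scheduling problem, and Section~\ref{s:algebra} collects the algebraic tools. The main theorem is proved in Section~\ref{s:solution}, and its computational complexity is the subject of Section~\ref{s:complexity}. Section~\ref{s:stages} deals with more than two stages, and Section~\ref{s:discussion} contains closing remarks.

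\section{Project scheduling problems}
\label{s:scheduling}

\subsection{One-stage project scheduling problems}

We use the model of \cite{KS22}. A project has $n$ workers with start times $u_{j}$ and $m$ tasks with due dates $v_{i}$. Task $i$ finishes at time $\max_{j}(c_{ij}+u_{j})$, so that the maximum lateness is $\max_{i,j}(c_{ij}+u_{j}-v_{i})$. It has to be minimized subject to
\begin{equation}
v_{i}-d_{ij}\leq u_{j},
\qquad
g_{j}\leq u_{j}\leq h_{j},
\qquad
q_{i}\leq v_{i}\leq r_{i}
\qquad
\text{for all }i,j.
\label{e:constraints}
\end{equation}
Some of the lags $c_{ij}$, $d_{ij}$ and of the bounds may be absent. We call this project the first-stage project. The second-stage project has the same workers and tasks, with lags $a_{ij}$ and $b_{ij}$ in place of $c_{ij}$ and $d_{ij}$.

\subsection{Two-stage project scheduling problem}

Both projects have to follow one schedule $(\bm{x},\bm{y})$. The manager of the second-stage project sets the start times of the workers in a set $J$ and the due dates of the tasks in a set $I$. Given these values, the other variables must be optimal for the first-stage project. As in \cite{KS22}, the second stage chooses among the first-stage optima. This leads to the problem
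\begin{equation}
\begin{aligned}
\min_{\bm{x},\bm{y}}
&&&
\max_{i,j}(a_{ij}+x_{j}-y_{i});
\\
\text{s.t.}
&&&
y_{i}-b_{ij}\leq x_{j}\quad\text{for all }i,j;
\\
&&&
(\bm{x},\bm{y})\in\arg\min_{\bm{u},\bm{v}}
\Big\{\max_{i,j}(c_{ij}+u_{j}-v_{i}):\ \text{\eqref{e:constraints} holds},
\\
&&&\qquad\qquad\qquad
u_{j}=x_{j}\ (j\in J),\quad v_{i}=y_{i}\ (i\in I)\Big\}.
\end{aligned}
\label{P:schedule}
\end{equation}
The problem solved in \cite{KS22} is the case $I=J=\emptyset$.

\section{Tropical algebra}
\label{s:algebra}

\subsection{Idempotent semifields}

Let $(\mathbb{X},\oplus,\otimes,\zero,\one)$ be a commutative idempotent semifield with more than two elements. We assume that the order in which $a\leq b$ means $a\oplus b=b$ is total, and that the roots $a^{1/k}$ exist for all positive integers $k$. Then $\mathbb{X}$ has no least nonzero element. The sign $\otimes$ is omitted. For scheduling, we take the max-plus semifield $\mathbb{R}_{\max,+}$, in which $\oplus=\max$, $\otimes=+$, $\zero=-\infty$ and $\one=0$.

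\subsection{Algebra of matrices}

Matrices are added and multiplied by the usual rules with these operations. The identity matrix is $\bm{I}$, and its columns are $\bm{e}_{1},\ldots,\bm{e}_{N}$. A vector is regular if none of its entries is $\zero$. The conjugate $\bm{H}^{-}$ of a matrix or vector $\bm{H}$ is obtained by transposing it and inverting its nonzero entries. For $\bm{H}\in\mathbb{X}^{N\times N}$, we write
\begin{equation*}
\tr\bm{H}=\bigoplus_{i=1}^{N}(\bm{H})_{ii},
\qquad
\Tr(\bm{H})=\bigoplus_{k=1}^{N}\tr\bm{H}^{k},
\qquad
\bm{H}^{\ast}=\bigoplus_{k=0}^{N-1}\bm{H}^{k}.
\end{equation*}
The Kleene star $\bm{H}^{\ast}$ is used only when $\Tr(\bm{H})\leq\one$.

We regard a nonzero entry $(\bm{H})_{ij}$ as the weight of an arc from $j$ to $i$. If $\bm{H}$ is given as a sum of matrices, we keep the arcs of different summands as parallel arcs. The weight of a walk is the product of the weights of its arcs, and the empty walk has weight $\one$. Paths and cycles do not repeat vertices.

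\subsection{Vector inequalities}

For a regular vector $\bm{z}$ and a scalar $\theta\ne\zero$, the inequalities $\bm{z}^{-}\bm{H}\bm{z}\leq\theta$ and $\theta^{-1}\bm{H}\bm{z}\leq\bm{z}$ are equivalent. The next facts are standard \cite{But10,Car71,Kri15}.

\begin{proposition}
\label{P:star}
The following conditions are equivalent: $\Tr(\bm{H})\leq\one$; all cycles have weight at most $\one$; all closed walks have weight at most $\one$; the inequality $\bm{H}\bm{z}\leq\bm{z}$ has a regular solution.

If they hold, then $(\bm{H}^{\ast})_{ij}$ is the largest weight of a walk from $j$ to $i$, and also the largest weight of such a path. The regular solutions of $\bm{H}\bm{z}\leq\bm{z}$ are the vectors $\bm{z}=\bm{H}^{\ast}\bm{u}$ with regular $\bm{u}$, and they satisfy $\bm{H}^{\ast}\bm{z}=\bm{z}$.
\end{proposition}

We need two elementary consequences, both familiar from the theory of shortest paths. For $L\subseteq\{1,\ldots,N\}$, let $\bm{z}_{L}$ be the restriction of $\bm{z}$ to $L$.

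\begin{proposition}
\label{P:extension}
Let $\bm{z}$ be regular. The system $\bm{H}\bm{w}\leq\bm{w}$, $\bm{w}_{L}=\bm{z}_{L}$ has a regular solution $\bm{w}$ if and only if $\Tr(\bm{H})\leq\one$ and $(\bm{H}^{\ast})_{ij}z_{j}\leq z_{i}$ for all distinct $i,j\in L$.
\end{proposition}
\begin{proof}
Necessity follows from Proposition~\ref{P:star}. Conversely, put $\bm{u}_{L}=\bm{z}_{L}$. For $j\notin L$, choose $u_{j}\ne\zero$ so small that $(\bm{H}^{\ast})_{ij}u_{j}\leq z_{i}$ for all $i\in L$. Since $(\bm{H}^{\ast})_{ii}=\one$, the solution $\bm{w}=\bm{H}^{\ast}\bm{u}$ has $\bm{w}_{L}=\bm{z}_{L}$.
\end{proof}

\begin{proposition}
\label{P:arc}
Let $\bm{H}_{1}=\bm{H}\oplus\lambda\bm{e}_{j}\bm{e}_{i}^{T}$. Then $\Tr(\bm{H}_{1})\leq\one$ if and only if $\Tr(\bm{H})\leq\one$ and $\lambda(\bm{H}^{\ast})_{ij}\leq\one$. In this case,
\begin{equation*}
\bm{H}_{1}^{\ast}=\bm{H}^{\ast}\oplus\lambda\bm{H}^{\ast}\bm{e}_{j}\bm{e}_{i}^{T}\bm{H}^{\ast}.
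\end{equation*}
\end{proposition}
\begin{proof}
The matrix $\bm{H}_{1}$ has one additional arc, which goes from $i$ to $j$ and has weight $\lambda$. A cycle or path uses it at most once. If $\Tr(\bm{H})\leq\one$, then $\lambda(\bm{H}^{\ast})_{ij}$ is the largest weight of a closed walk that uses it exactly once, and $\lambda\bm{H}^{\ast}\bm{e}_{j}\bm{e}_{i}^{T}\bm{H}^{\ast}$ lists the largest weights of the walks that use it exactly once. It remains to apply Proposition~\ref{P:star}.
\end{proof}

\subsection{Identities for traces and Kleene stars}

Let $\bm{A},\bm{C},\bm{E}\in\mathbb{X}^{N\times N}$ with $\Tr(\bm{E})\leq\one$. Let $M\leq N$ be a positive integer such that $\bm{A}\oplus\bm{C}$ has at most $M$ nonzero rows or at most $M$ nonzero columns. We put $\bm{T}_{kl}=\bm{0}$ unless $k,l\geq0$ and $k+l\leq M$. In this range, we define
\begin{equation}
\bm{T}_{00}=\bm{E}^{\ast},
\qquad
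\bm{T}_{kl}=\bm{E}^{\ast}(\bm{C}\bm{T}_{k-1,l}\oplus\bm{A}\bm{T}_{k,l-1}),
\quad k+l\geq1.
\label{e:T}
\end{equation}
This is a variant of the recurrence used in \cite{KS22}.

\begin{proposition}
\label{P:expansion}
Let $\theta,\eta\ne\zero$ and $\bm{G}=\theta^{-1}\bm{C}\oplus\eta^{-1}\bm{A}\oplus\bm{E}$. Then $\Tr(\bm{G})\leq\one$ if and only if $\tr\bm{T}_{kl}\leq\theta^{k}\eta^{l}$ for all $k,l$. In this case,
\begin{equation*}
\bm{G}^{\ast}=\bigoplus_{k,l}\theta^{-k}\eta^{-l}\bm{T}_{kl}.
\end{equation*}
\end{proposition}
\begin{proof}
By induction on $k+l\leq M$, the scalar $\theta^{-k}\eta^{-l}(\bm{T}_{kl})_{ij}$ is the largest weight in $\bm{G}$ of a walk from $j$ to $i$ that has exactly $k$ arcs of $\bm{C}$ and $l$ arcs of $\bm{A}$. The arcs of a path or cycle have distinct heads and distinct tails, so at most $M$ of them come from $\bm{A}$ or $\bm{C}$. Both claims now follow from Proposition~\ref{P:star}.
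\end{proof}

\section{Solution of two-stage scheduling problem}
\label{s:solution}

Given matrices $\bm{A},\bm{B},\bm{C},\bm{D}\in\mathbb{X}^{N\times N}$, of which $\bm{A}$ and $\bm{C}$ are nonzero, and a set $L\subseteq\{1,\ldots,N\}$, we solve the problem
\begin{equation}
\begin{aligned}
\min_{\bm{z}\ \text{regular}}
&&&
\bm{z}^{-}\bm{A}\bm{z};
\\
\text{s.t.}
&&&
\bm{B}\bm{z}\leq\bm{z};
\\
&&&
\bm{z}\in\arg\min_{\bm{w}\ \text{regular}}
\{\bm{w}^{-}\bm{C}\bm{w}:\ \bm{D}\bm{w}\leq\bm{w},\ \bm{w}_{L}=\bm{z}_{L}\}.
\end{aligned}
\label{P:main}
\end{equation}

To put \eqref{P:schedule} in this form, we collect the lags in $(m\times n)$-matrices $\bm{A}_{0}$, $\bm{B}_{0}$, $\bm{C}_{0}$, $\bm{D}_{0}$, and the bounds in vectors $\bm{g}$, $\bm{h}$, $\bm{q}$, $\bm{r}$, with $\zero$ for absent entries. We take $N=m+n+1$ and $L=J\cup\{n+i:i\in I\}\cup\{N\}$, and set
\begin{equation*}
\bm{z}=\begin{pmatrix}\bm{x}\\ \bm{y}\\ \one\end{pmatrix},
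\qquad
\bm{C}=\begin{pmatrix}\bm{0}&\bm{0}&\bm{0}\\ \bm{C}_{0}&\bm{0}&\bm{0}\\ \bm{0}&\bm{0}&\zero\end{pmatrix},
\qquad
\bm{D}=\begin{pmatrix}\bm{0}&\bm{D}_{0}^{-}&\bm{g}\\ \bm{0}&\bm{0}&\bm{q}\\ \bm{h}^{-}&\bm{r}^{-}&\zero\end{pmatrix}.
\end{equation*}
The matrix $\bm{A}$ has the block $\bm{A}_{0}$ in the position of $\bm{C}_{0}$, the matrix $\bm{B}$ has the block $\bm{B}_{0}^{-}$ in the position of $\bm{D}_{0}^{-}$, and their other blocks are zero. Problem \eqref{P:main} is invariant under scaling of $\bm{z}$, and its solutions with $z_{N}=\one$ are exactly those of \eqref{P:schedule}. Here we can take $M=\min(m,n)$.

From now on, $\bm{E}=\bm{B}\oplus\bm{D}$. Every feasible vector satisfies $\bm{E}\bm{z}\leq\bm{z}$, so the problem is infeasible unless $\Tr(\bm{E})\leq\one$. We assume this inequality in the rest of the section.

\subsection{Solution of first-stage problem}

We introduce the notation
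\begin{equation*}
\bm{H}_{\theta}=\theta^{-1}\bm{C}\oplus\bm{D},
\qquad
\bm{W}_{k}=\bm{D}^{\ast}(\bm{C}\bm{D}^{\ast})^{k},
\qquad
\mu=\bigoplus_{k=1}^{M}(\tr\bm{W}_{k})^{1/k}.
\end{equation*}
Apply Proposition~\ref{P:expansion} with $\bm{0}$ and $\bm{D}$ in place of $\bm{A}$ and $\bm{E}$. It shows that $\Tr(\bm{H}_{\theta})\leq\one$ if and only if $\theta\geq\mu$. It also gives finite expansions
\begin{equation}
(\bm{H}_{\theta}^{\ast})_{ij}=\bigoplus_{p\geq0}\theta^{-p}\omega_{ijp}
\qquad\text{for all nonzero }\theta\geq\mu,
\label{e:omega}
\end{equation}
with $\omega_{ijp}=(\bm{W}_{p})_{ij}$ for $p\leq M$ and $\omega_{ijp}=\zero$ for $p>M$. We call these coefficients standard. The results of this section hold for any finite expansions \eqref{e:omega}, a freedom that we use in Section~\ref{s:complexity}.

A \emph{label} is a quadruple $\sigma=(i,j,p,\omega)$, where $i,j\in L$ are distinct, $p\geq1$ and $\omega=\omega_{ijp}\ne\zero$. If $\mu\ne\zero$, then $(N,N,1,\mu)$ is also a label. We denote the set of labels by $\Lambda$. With the standard coefficients, $|\Lambda|\leq M|L|^{2}+1$.

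\begin{lemma}
\label{L:first}
Let $\bm{z}$ be a regular vector with $\bm{D}\bm{z}\leq\bm{z}$. Then $\bm{z}$ belongs to the $\arg\min$ in \eqref{P:main} if and only if there are a label $(i,j,p,\omega)$ and a scalar $\theta\ne\zero$ such that
\begin{equation}
\theta^{-1}\bm{C}\bm{z}\leq\bm{z},
\qquad
\theta^{p}\omega^{-1}z_{i}\leq z_{j}.
\label{e:certificate}
\end{equation}
Whenever \eqref{e:certificate} holds, $\theta=\bm{z}^{-}\bm{C}\bm{z}$.
\end{lemma}
\begin{proof}
Call $\theta\ne\zero$ attainable if there is a regular $\bm{w}$ with $\bm{D}\bm{w}\leq\bm{w}$, $\bm{w}_{L}=\bm{z}_{L}$ and $\bm{w}^{-}\bm{C}\bm{w}\leq\theta$. These conditions say that $\bm{H}_{\theta}\bm{w}\leq\bm{w}$ and $\bm{w}_{L}=\bm{z}_{L}$. By Proposition~\ref{P:extension} and \eqref{e:omega}, $\theta$ is attainable if and only if $\theta\geq\mu$ and
\begin{equation*}
z_{i}^{-1}\omega_{ijp}z_{j}\leq\theta^{p}
\qquad\text{for all distinct }i,j\in L\text{ and all }p\geq0.
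\end{equation*}
The value $\bm{z}^{-}\bm{C}\bm{z}\ne\zero$ is attainable, with $\bm{w}=\bm{z}$. Hence the inequalities with $p=0$, which do not involve $\theta$, are true. Solving the others for $\theta$, we find that $\theta$ is attainable if and only if
\begin{equation}
\theta\geq\varphi(\bm{z}),
\qquad\text{where}\quad
\varphi(\bm{z})=\bigoplus_{(i,j,p,\omega)\in\Lambda}(z_{i}^{-1}\omega z_{j})^{1/p}.
\label{e:phi}
\end{equation}

Thus $\varphi(\bm{z})\leq\bm{z}^{-}\bm{C}\bm{z}$, with equality exactly when $\bm{z}$ is a minimizer. The inequalities \eqref{e:certificate} can be written as
\begin{equation*}
\bm{z}^{-}\bm{C}\bm{z}\leq\theta\leq(z_{i}^{-1}\omega z_{j})^{1/p}.
\end{equation*}
They imply $\bm{z}^{-}\bm{C}\bm{z}=\theta=\varphi(\bm{z})$. Conversely, if $\bm{z}$ is a minimizer, they hold for $\theta=\varphi(\bm{z})$ and for a label at which the maximum in \eqref{e:phi} is reached.
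\end{proof}

In scheduling terms, a label describes an obstruction to reducing the first-stage lateness. The obstruction is either a cycle of tight constraints, or a chain of tight constraints between two times that the first stage cannot move. For a chain, only its two ends and the number $p$ of its lateness terms matter.

\subsection{Solution of second-stage problem}

For a label $\sigma=(i,j,p,\omega)$, any integer $k$ and any $l\geq0$, we use the matrices \eqref{e:T} to define
\begin{equation*}
\gamma_{kl}=\tr\bm{T}_{kl}\oplus\omega^{-1}(\bm{T}_{k+p,l})_{ij}.
\end{equation*}
These scalars depend on $\sigma$, and only $O(M^{2})$ of them are nonzero. With $l$ and $t$ running over nonnegative integers, we put
\begin{gather}
\Delta_{\sigma}=\gamma_{00}\oplus\bigoplus_{k,s\geq1}\gamma_{k0}^{s}\gamma_{-s,0}^{k},
\label{e:Delta}
\\
\eta_{\sigma}=\bigoplus_{l\geq1}\gamma_{0l}^{1/l}
\oplus
\bigoplus_{k,s\geq1}\ \bigoplus_{l+t\geq1}
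\left(\gamma_{kl}^{s}\gamma_{-s,t}^{k}\right)^{1/(ls+kt)},
\label{e:eta}
\\
\alpha_{\sigma}(\eta)=\bigoplus_{k\geq1}\bigoplus_{l\geq0}(\eta^{-l}\gamma_{kl})^{1/k},
\qquad
\beta_{\sigma}(\eta)=\bigoplus_{s\geq1}\bigoplus_{t\geq0}(\eta^{-t}\gamma_{-s,t})^{1/s}.
\label{e:alphabeta}
\end{gather}

\begin{theorem}
\label{T:main}
Let $\bm{A}$ and $\bm{C}$ be nonzero, let $\Tr(\bm{E})\leq\one$, and let $L$ be arbitrary. Problem \eqref{P:main} is feasible if and only if $\Delta_{\sigma}\leq\one$ for some $\sigma\in\Lambda$. In this case, define
\begin{equation}
\hat\eta=\min\{\eta_{\sigma}:\ \sigma\in\Lambda,\ \Delta_{\sigma}\leq\one\}.
\label{e:value}
\end{equation}
If $\hat\eta=\zero$, then the objective takes arbitrarily small values and has no minimum. Otherwise, the optimal value is $\hat\eta$, and all regular solutions are given by
\begin{equation}
\bm{z}=\left(\bm{G}^{\ast}\oplus\theta^{p}\omega^{-1}\bm{G}^{\ast}\bm{e}_{j}\bm{e}_{i}^{T}\bm{G}^{\ast}\right)\bm{u},
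\qquad
\bm{G}=\theta^{-1}\bm{C}\oplus\hat\eta^{-1}\bm{A}\oplus\bm{E},
\label{e:solutions}
\end{equation}
where $\bm{u}$ is any regular vector, and the label $\sigma=(i,j,p,\omega)$ and the scalar $\theta\ne\zero$ satisfy
\begin{equation}
\Delta_{\sigma}\leq\one,
\qquad
\eta_{\sigma}=\hat\eta,
\qquad
\alpha_{\sigma}(\hat\eta)\leq\theta,
\qquad
\beta_{\sigma}(\hat\eta)\theta\leq\one.
\label{e:range}
\end{equation}
The first-stage objective at the solution \eqref{e:solutions} equals $\theta$.
\end{theorem}
\begin{proof}
For $\theta,\eta\ne\zero$ and a label $\sigma=(i,j,p,\omega)$, define
\begin{equation*}
\bm{G}(\theta,\eta)=\theta^{-1}\bm{C}\oplus\eta^{-1}\bm{A}\oplus\bm{E},
\qquad
\bm{G}_{\sigma}(\theta,\eta)=\bm{G}(\theta,\eta)\oplus\theta^{p}\omega^{-1}\bm{e}_{j}\bm{e}_{i}^{T}.
\end{equation*}
By Lemma~\ref{L:first}, a regular vector $\bm{z}$ is feasible and has $\bm{z}^{-}\bm{A}\bm{z}\leq\eta$ if and only if
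\begin{equation}
\bm{G}_{\sigma}(\theta,\eta)\bm{z}\leq\bm{z}
\label{e:cell}
\end{equation}
for some $\sigma\in\Lambda$ and $\theta\ne\zero$. In that case, $\theta=\bm{z}^{-}\bm{C}\bm{z}$.

Fix $\sigma$. By Propositions~\ref{P:star} and~\ref{P:arc}, inequality \eqref{e:cell} has a regular solution if and only if
\begin{equation}
\Tr(\bm{G}(\theta,\eta))\leq\one,
\qquad
\theta^{p}\omega^{-1}(\bm{G}(\theta,\eta)^{\ast})_{ij}\leq\one.
\label{e:existence}
\end{equation}
By Proposition~\ref{P:expansion}, this means that $\tr\bm{T}_{kl}\leq\theta^{k}\eta^{l}$ and $\omega^{-1}(\bm{T}_{kl})_{ij}\leq\theta^{k-p}\eta^{l}$ for all $k,l$. After shifting the index in the second family, we obtain the system
\begin{equation}
\gamma_{kl}\leq\theta^{k}\eta^{l}
\qquad\text{for all integers $k$ and all }l\geq0.
\label{e:plane}
\end{equation}

We now eliminate $\theta$. The inequalities with $k>0$ are together equivalent to $\alpha_{\sigma}(\eta)\leq\theta$, and those with $k=-s<0$ to $\beta_{\sigma}(\eta)\theta\leq\one$. A nonzero $\theta$ with both properties exists if and only if $\alpha_{\sigma}(\eta)\beta_{\sigma}(\eta)\leq\one$; this remains true when one or both factors are $\zero$. Expanding the product and raising each term to the power $ks$, we turn the last condition into
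\begin{equation*}
\gamma_{kl}^{s}\gamma_{-s,t}^{k}\leq\eta^{ls+kt},
\qquad k,s\geq1,\quad l,t\geq0.
\end{equation*}
To these we add the inequalities $\gamma_{0l}\leq\eta^{l}$ from \eqref{e:plane}. The inequalities in which $\eta$ has exponent $0$ combine into $\Delta_{\sigma}\leq\one$, and the others into $\eta\geq\eta_{\sigma}$. Hence \eqref{e:cell} is solvable for some $\theta$ if and only if $\Delta_{\sigma}\leq\one$ and $\eta\geq\eta_{\sigma}$. It is then solvable exactly for those $\theta\ne\zero$ with $\alpha_{\sigma}(\eta)\leq\theta$ and $\beta_{\sigma}(\eta)\theta\leq\one$.

Letting $\sigma$ vary, we obtain the feasibility criterion. We also see that, for $\eta\ne\zero$, a feasible vector with $\bm{z}^{-}\bm{A}\bm{z}\leq\eta$ exists if and only if $\eta\geq\hat\eta$. The objective never equals $\zero$, so the claims about the optimal value follow.

If $\hat\eta\ne\zero$, the optimal vectors are the regular solutions of \eqref{e:cell} with $\eta=\hat\eta$. Such solutions exist exactly for the pairs $(\sigma,\theta)$ in \eqref{e:range}, and Propositions~\ref{P:star} and~\ref{P:arc} put them in the form \eqref{e:solutions}.
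\end{proof}

When $I=J=\emptyset$, we have $L=\{N\}$, and we recover the main theorem of \cite{KS22} in homogeneous form.

\begin{corollary}
Let $L=\{N\}$ and $\mu\ne\zero$. Problem \eqref{P:main} is feasible if and only if $\Tr(\mu^{-1}\bm{C}\oplus\bm{E})\leq\one$, and then
\begin{equation*}
\hat\eta=\bigoplus_{k\geq0}\bigoplus_{l\geq1}(\mu^{-k}\tr\bm{T}_{kl})^{1/l}.
\end{equation*}
If $\hat\eta\ne\zero$, the solutions are $\bm{z}=(\mu^{-1}\bm{C}\oplus\hat\eta^{-1}\bm{A}\oplus\bm{E})^{\ast}\bm{u}$ with regular $\bm{u}$.
\end{corollary}
\begin{proof}
The only label is $(N,N,1,\mu)$. The first condition in \eqref{e:existence} implies $\theta\geq\mu$, and the second reads $\theta\leq\mu$. Thus \eqref{e:cell} reduces to $\bm{G}(\mu,\eta)\bm{z}\leq\bm{z}$, and Propositions~\ref{P:star} and~\ref{P:expansion} apply.
\end{proof}

\section{Overall solution and computational complexity}
\label{s:complexity}

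In the rest of the paper, $\mathbb{X}=\mathbb{R}_{\max,+}$. Matrix expressions remain tropical, while scalar expressions written with $+$ and $-$ are in ordinary arithmetic. We count arithmetic operations and comparisons, and $\widetilde{O}(\cdot)$ hides a fixed power of $\log N$.

Theorem~\ref{T:main} gives the following scheme.
\begin{enumerate}
\item Check that $\Tr(\bm{E})\leq\one$. Find $\mu$ and the set of labels $\Lambda$.
\item Decide whether the problem is feasible, and find $\hat\eta$.
\item For each label $\sigma$, find the interval of those $\theta$ that satisfy \eqref{e:range}.
\end{enumerate}
We call the output of this scheme the complete solution. For a fixed label, inequality \eqref{e:cell} is an ordinary linear system in $(\bm{z},\theta)$. Therefore, the complete solution presents the solution set as a union of at most $|\Lambda|$ convex polyhedra.

Suppose first that the formulas are used directly. The matrices $\bm{W}_{k}$ and $\bm{T}_{kl}$ take $O(M^{2}N^{3})$ operations. For each of the $O(MN^{2})$ labels, testing $\Delta_{\sigma}\leq\one$ and finding $\eta_{\sigma}$ amounts to minimizing $\eta$ subject to \eqref{e:plane}. This is a linear program with two variables and $O(M^{2})$ constraints, and such programs are solvable in linear time \cite{Meg83b}. Evaluating \eqref{e:alphabeta} also takes $O(M^{2})$ operations per label. The total is $O(M^{2}N^{3})$, which for problem \eqref{P:schedule} is the bound $O(\min(m,n)^{2}\max(m,n)^{3})$ of \cite{KS22}. Moreover, for rational data, formulas \eqref{e:Delta}--\eqref{e:value} involve polynomially many numbers of polynomial size, so the problem is solvable in strongly polynomial time.

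We now show how to avoid the matrices $\bm{W}_{k}$ and $\bm{T}_{kl}$.

\subsection{Parametric search}

We call a deterministic algorithm \emph{batched} if it has three properties.
\begin{itemize}
\item It performs $\widetilde{O}(N^{3})$ operations, including those on indices and pointers.
\item It accesses real data only by addition, multiplication by rational numbers, and comparison. The multipliers depend only on discrete data, such as the positions of the entries $-\infty$ and the outcomes of earlier comparisons.
\item Its comparisons of real data form $\widetilde{O}(1)$ rounds, and all comparisons in a round are specified before any of them is made.
\end{itemize}
Tropical matrix multiplication is batched, and so is sorting $\widetilde{O}(N^{3})$ numbers by Batcher's network \cite{Bat68}. The condition $\Tr(\bm{H})\leq\one$ has a batched test: square $\bm{I}\oplus\bm{H}$ successively $\lceil\log_{2}N\rceil$ times and inspect the diagonal.

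The next lemma is Megiddo's method \cite{Meg83a}, stated so that it can be applied repeatedly.

\begin{lemma}
\label{L:search}
Suppose that the input determines a set $U$ of the form $\emptyset$, $\mathbb{R}$ or $[\tau,\infty)$, and that a batched algorithm decides whether a given real number $t$ lies in $U$. Then a batched algorithm finds $U$.
\end{lemma}
\begin{proof}
We run the decision algorithm with an indeterminate $t$, so that every real quantity is an affine function of $t$ with a known rational slope. We maintain an open interval $(t_{0},t_{1})$, initially $\mathbb{R}$, on which all comparisons made so far have constant outcomes. Its ends, when finite, satisfy $t_{0}\notin U$ and $t_{1}\in U$.

In each round, every comparison that depends on $t$ has one root. We sort the roots and perform a binary search among them, with $O(\log N)$ ordinary runs of the decision algorithm. This shrinks the interval so that it contains no root, and determines all outcomes in the round. There are $\widetilde{O}(1)$ sorts and ordinary runs in total, so the procedure is batched.

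At the end, the answer is the same for all $t\in(t_{0},t_{1})$. If it is positive, then $t_{0}=-\infty$ because $U$ is closed, and $U=\mathbb{R}$. If it is negative, then $U=[t_{1},\infty)$, which is empty when $t_{1}=\infty$.
\end{proof}

\subsection{First-stage problem}

The main step is to compute a Kleene star for all values of a parameter at once.

\begin{lemma}
\label{L:resolvent}
Let $\bm{C}$ and $\bm{F}$ be matrices of order $N$ with $\Tr(\bm{F})\leq\one$. A batched algorithm finds the set $U=\{\theta\in\mathbb{R}:\Tr(\theta^{-1}\bm{C}\oplus\bm{F})\leq\one\}$ and, for every pair $i,j$, a family of $O(N)$ functions $\omega-p\theta$ with distinct integers $p\geq0$, whose maximum equals $((\theta^{-1}\bm{C}\oplus\bm{F})^{\ast})_{ij}$ for all $\theta\in U$. Each family is returned as the sorted sequence of pieces and breakpoints of its maximum.
\end{lemma}
\begin{proof}
A walk with $p$ arcs of $\bm{C}$ has a weight of the form $\omega-p\theta$. Applying this to cycles, we see that $U$ is either $\mathbb{R}$ or a half-line $[\tau,\infty)$. It is found by Lemma~\ref{L:search}.

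Call $\theta\in U$ generic if no two walks with different numbers of arcs of $\bm{C}$ have equal weights at $\theta$. Only countably many points are not generic, so by continuity it suffices to obtain the required equality at generic points. The length of a walk is its number of arcs. A walk is \emph{$\theta$-best} if it has the largest weight at $\theta$ among the walks with the same ends and, subject to this, the least length. Such a walk is a path, and its subwalks are $\theta$-best. Replacing a subwalk by another $\theta$-best walk with the same ends gives a $\theta$-best walk again.

\emph{Lists.}
A list is a set of walks with common ends, each of which is the unique heaviest member, or top walk, on some open interval of the real line. We store it in the order of slopes, together with the breakpoints. For each walk, we keep its weight function, its length, and pointers to the two walks from which it was formed. A list of walks of length at most $d$ has at most $d+1$ members.

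We use two operations on pairs of lists. Both begin by sorting the breakpoints of the two lists together. The \emph{product} of a list from $j$ to $v$ and a list from $v$ to $i$ concatenates the two top walks on each resulting interval. The \emph{union} of two lists with the same ends takes the upper envelope of the two top walks on each interval. If their weight functions coincide, it takes the shorter walk, and the one from the first list in case of a further tie. For walks of length $O(d)$, each operation takes $\widetilde{O}(d)$ steps and $\widetilde{O}(1)$ rounds. Unions of many lists are formed along a balanced binary tree. If $\theta$ is generic and one of the lists has a $\theta$-best top walk at $\theta$, then so does their union.

We maintain one list for every ordered pair of vertices. The lists are \emph{exact up to $d$} if the top walk at $\theta$ is $\theta$-best for every generic $\theta$ and every pair whose $\theta$-best walks have length at most $d$. A set of vertices $K$ is an \emph{$s$-hub set} if, for every generic $\theta$ and every pair whose $\theta$-best walks have length exactly $s$, one of these walks meets $K$.

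For $s=1,2,4,\ldots$, we construct lists of walks of length at most $2s$ that are exact up to $2s$, and an $s$-hub set $K$ of size $O((N/s)\log N)$. For $s=1$, the set $K$ contains all vertices, and the lists are the unions of all walks of length at most $2$ with given ends. There are $O(N^{3})$ such walks. We pass from $s$ to $2s$ in two steps.

\emph{Extending the lists.}
Simultaneously for all $i,j$, replace the list from $j$ to $i$ by its union with the products of the lists from $j$ to $v$ and from $v$ to $i$, over all $v\in K$. We claim that lists exact up to $d\geq s$ become exact up to $2d-s$. Consider a $\theta$-best walk of length $d'$, where $d<d'\leq2d-s$. Its subwalk between positions $d'-d$ and $d'-d+s\leq d$ can be replaced by a $\theta$-best walk through some $v\in K$. This vertex splits the resulting walk into two $\theta$-best walks of length at most $d$. The product through $v$ therefore has a $\theta$-best top walk, which proves the claim.

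Two such replacements make the lists exact up to $5s$, and produce walks of length at most $8s$. We then delete the walks longer than $4s$ and recompute the breakpoints between neighbours. A remaining walk is still the top walk wherever it was before, so we obtain lists that are exact up to $4s$. The step takes $\widetilde{O}(N^{2}|K|s)=\widetilde{O}(N^{3})$ operations and $\widetilde{O}(1)$ rounds.

\emph{Updating the hubs.}
Consider the members of the lists that start in $K$ and are paths of length exactly $s$. There are at most $|K|N(4s+1)=\widetilde{O}(N^{2})$ of them, and we can write them out in $\widetilde{O}(N^{2}s)$ operations. Repeatedly choose a vertex that lies on the largest number of the paths not yet met. Each choice meets at least a fraction $s/N$ of these paths, so we obtain a set $K'$ of size $O((N/s)\log N)$ that meets them all. With a counter for each vertex, this takes $\widetilde{O}(N^{2}s)$ operations and no comparisons of real data.

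To see that $K'$ is a $2s$-hub set, take a $\theta$-best walk of length $2s$. Replace its first $s$ arcs by a $\theta$-best walk through some $v\in K$. Then replace the $s$ arcs that follow $v$ by the top walk at $\theta$ of the corresponding list. This top walk is $\theta$-best, so it is a path of length $s$ that starts in $K$, and it meets $K'$.

After $O(\log N)$ phases, we have $2s\geq N$. Since all $\theta$-best walks are paths, the lists then give the required families.
\end{proof}

With $\bm{F}=\bm{D}$, the lemma yields $\mu=\inf U$ and expansions \eqref{e:omega}. Hence a set $\Lambda$ of $O(N^{3})$ labels is obtained in $\widetilde{O}(N^{3})$ operations.

\subsection{Second-stage problem}

\begin{theorem}
\label{T:fast}
For any set $L$, the complete solution of problem \eqref{P:main} can be computed deterministically in $\widetilde{O}(N^{3})$ operations. Afterwards, the solution \eqref{e:solutions} for given $\sigma$, $\theta$ and $\bm{u}$ can be evaluated in $\widetilde{O}(N^{2})$ operations.
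\end{theorem}
\begin{proof}
We check that $\Tr(\bm{E})\leq\one$ and compute $\Lambda$ as above. For real $\eta$, let $\Theta_{\sigma}(\eta)$ be the set of all $\theta$ that satisfy \eqref{e:existence}. We first show that, for a given $\eta$, all these sets can be found by a batched algorithm.

Put $\bm{F}=\eta^{-1}\bm{A}\oplus\bm{E}$. If $\Tr(\bm{F})>\one$, all the sets are empty. Otherwise, Lemma~\ref{L:resolvent} gives a set $U$ and convex piecewise linear functions $f_{ij}$ that agree with $(\bm{G}(\theta,\eta)^{\ast})_{ij}$ on $U$. For $\sigma=(i,j,p,\omega)$, we have
\begin{equation*}
\Theta_{\sigma}(\eta)=\{\theta\in U:\ f_{ij}(\theta)+p\theta-\omega\leq0\}.
\end{equation*}
The function in this inequality is convex, and its $O(N)$ pieces are already sorted. One binary search on the slopes separates its decreasing part from its nondecreasing part. A binary search on the values at the breakpoints of each part then locates the corresponding end of the interval where it is nonpositive. This takes $O(\log N)$ operations per label, and the searches for all labels share $O(\log N)$ rounds.

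In particular, a batched algorithm decides whether some $\Theta_{\sigma}(\eta)$ is nonempty. By the proof of Theorem~\ref{T:main}, the set of such $\eta$ is empty if the problem is infeasible, equals $\mathbb{R}$ if $\hat\eta=-\infty$, and equals $[\hat\eta,\infty)$ otherwise. Lemma~\ref{L:search} finds this set. In the last case, one more run with $\eta=\hat\eta$ gives the intervals $\Theta_{\sigma}(\hat\eta)$, which are those defined by \eqref{e:range}.

Finally, given $\theta$, each entry of $\bm{G}^{\ast}$ is found by a binary search in the stored function $f_{ij}$. Formula \eqref{e:solutions} then takes $O(N^{2})$ operations.
\end{proof}

\subsection{Size of solution set}

In the non-parametric problem, the solution set is one convex polyhedron. The next result shows that the bound $O(N^{3})$ on the number of polyhedra for \eqref{P:main} has the right order. Consequently, Theorem~\ref{T:fast} is optimal, up to logarithmic factors, among the algorithms that list connected pieces of the solution set.

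\begin{proposition}
\label{P:components}
For every integer $\nu\geq1$, there is an instance of \eqref{P:main} with $N=8\nu+3$ whose solution set has at least $\nu^{3}$ connected components.
\end{proposition}
\begin{proof}
Take $\bm{A}=\bm{I}$, so that every feasible vector is optimal. The set $L$ consists of $\nu$ sources and $\nu$ sinks, each group numbered from $0$ to $\nu-1$. The other vertices are the pairs $(e,k)$ with $e\in\{-1,0,1\}$ and $0\leq k\leq2\nu$. The matrix $\bm{C}$ has an arc of weight $0$ from $(e,k)$ to $(e,k-1)$ for all $e$ and all $k\geq1$.

Let $e_{k}=\cos(\pi k/2)$, so that $e_{k}=0$ exactly when $k$ is odd. For every $k$, source $j$ has an arc to $(e_{k},k)$ of weight $-k^{2}-1+|e_{k}|+e_{k}j/\nu$. For every $e$, sink $i$ has an arc from $(e,0)$ of weight $ei/\nu^{2}$. Among these arcs, those incident with a vertex $(0,k)$ belong to $\bm{D}$, and the others to $\bm{B}$.

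The digraph of $\bm{C}\oplus\bm{E}$ is acyclic, so $\mu=-\infty$. The paths from source $j$ to sink $i$ have the weights
\begin{equation*}
\lambda_{k}(\theta)=-k\theta-k^{2}-1+|e_{k}|+e_{k}\delta,
\qquad k=0,\ldots,2\nu,
\end{equation*}
where $\delta=j/\nu+i/\nu^{2}\in[0,1)$. The standard labels correspond to a source, a sink and an odd number $p<2\nu$, and they satisfy $\omega-p\theta=\lambda_{p}(\theta)$. By Lemma~\ref{L:first} and Proposition~\ref{P:arc}, a number $\theta$ is a value of $\bm{z}^{-}\bm{C}\bm{z}$ on the feasible set if and only if, for some label, $\lambda_{k}(\theta)\leq\lambda_{p}(\theta)$ for all $k$.

With $\theta=-2p+\varepsilon$ and $k=p+d$, we have
\begin{equation*}
\lambda_{k}(\theta)-\lambda_{p}(\theta)=-d^{2}-d\varepsilon+|e_{k}|+e_{k}\delta.
\end{equation*}
Since $e_{p-1}=-e_{p+1}=\pm1$, the conditions for $d=1$ and $d=-1$ together say that $\varepsilon=e_{p+1}\delta$. For this $\varepsilon$ and $|d|\geq2$, the difference is at most $-d^{2}+|d|+2\leq0$. Hence each label contributes exactly one value, $\theta=-2p+e_{p+1}\delta$.

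Different pairs $(i,j)$ give different $\delta\in[0,1)$, and the numbers $2p$ are at least $4$ apart. The continuous function $\bm{z}^{-}\bm{C}\bm{z}$ therefore takes exactly $\nu^{3}$ values on the solution set, and it must be constant on each connected component.
\end{proof}

\section{Problems with more than two stages}
\label{s:stages}

Consider $\kappa$ stages with nonzero objective matrices $\bm{C}_{s}$, constraint matrices $\bm{D}_{s}$, and sets $L_{1}\supseteq\cdots\supseteq L_{\kappa-1}$. The set $L_{s}$ indexes the variables that stage $s$ cannot change. Starting from $S_{0}=\mathbb{R}^{N}$, we define the feasible and optimal sets of the stages by
\begin{align*}
F_{s}&=\{\bm{z}\in S_{s-1}:\ \bm{D}_{s}\bm{z}\leq\bm{z}\},
\\
S_{s}&=\{\bm{z}\in F_{s}:\ \bm{z}^{-}\bm{C}_{s}\bm{z}\leq\bm{w}^{-}\bm{C}_{s}\bm{w}\ \text{ for all }\bm{w}\in F_{s}\text{ with }\bm{w}_{L_{s}}=\bm{z}_{L_{s}}\}.
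\end{align*}
The $\kappa$-stage decision problem asks, for rational data and a rational $\tau$, whether some $\bm{z}\in F_{\kappa}$ has $\bm{z}^{-}\bm{C}_{\kappa}\bm{z}\leq\tau$. For $\kappa=2$, this is the decision version of \eqref{P:main}.

We use two known results, in which $k\geq1$ is fixed. First, consider the sentences with $k$ alternating blocks of real quantifiers, beginning with $\exists$, followed by a Boolean combination of rational linear inequalities. Their truth can be decided in $\Sigma^{P}_{k}$ \cite{Son85}. Second, consider the quantified Boolean formulas in conjunctive normal form with $k$ alternating blocks, of which the innermost is existential. Their truth is $\Sigma^{P}_{k}$-complete for odd $k$ and $\Pi^{P}_{k}$-complete for even $k$ \cite{Wra76}. The idea of letting the stages play the quantifier blocks goes back to Jeroslow \cite{Jer85}.

\begin{theorem}
\label{T:stages}
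For every fixed $\kappa\geq3$, the $\kappa$-stage decision problem is $\Sigma^{P}_{\kappa-2}$-complete, even if $\tau$ and all finite entries belong to $\{-1,0,1\}$. In particular, the three-stage problem is strongly $NP$-complete.
\end{theorem}
\begin{proof}
\emph{Membership.}
We construct a quantifier-free formula for $S_{2}$ in polynomial time. Apply Section~\ref{s:solution} to the first two stages. If $\Tr(\bm{E})>\one$, then $S_{2}$ is empty. Otherwise, by the proof of Lemma~\ref{L:first}, the set $F_{2}$ is defined by $\bm{E}\bm{z}\leq\bm{z}$ and $\bm{z}^{-}\bm{C}_{1}\bm{z}\leq\varphi(\bm{z})$. This is a Boolean combination of polynomially many linear inequalities.

A vector $\bm{z}\in F_{2}$ lies outside $S_{2}$ if and only if there are $\sigma$, $\theta$ and $\eta<\bm{z}^{-}\bm{C}_{2}\bm{z}$ for which the system $\bm{G}_{\sigma}(\theta,\eta)\bm{w}\leq\bm{w}$, $\bm{w}_{L_{2}}=\bm{z}_{L_{2}}$ has a regular solution. By Propositions~\ref{P:extension}--\ref{P:expansion}, its solvability is expressed by polynomially many linear inequalities in $(\bm{z},\theta,\eta)$. The condition $\eta<\bm{z}^{-}\bm{C}_{2}\bm{z}$ is a disjunction of at most $N^{2}$ linear inequalities. For each label and each disjunct, two Fourier--Motzkin steps eliminate $\theta$ and $\eta$ with polynomial growth in size. This gives the formula for $S_{2}$.

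For $3\leq s<\kappa$, it follows by induction from the definition that $S_{s}$ has a formula of polynomial size with $s-2$ quantifier blocks, beginning with $\forall$. The decision problem is thus a sentence with $\kappa-2$ blocks, beginning with $\exists$.

\emph{Hardness.}
Take a formula $Q_{\kappa}X_{\kappa}\cdots Q_{3}X_{3}\,\psi$, where $Q_{s}$ is $\exists$ for odd $s$ and $\forall$ for even $s$, and $\psi$ is a nonempty conjunction of nonempty clauses. We may assume that each clause has only positive or only negative literals. Indeed, a clause with positive part $c'$ and negative part $c''$ can be replaced by $(c'\vee v)\wedge(c''\vee\neg v)$, with a new variable $v\in X_{3}$.

One coordinate, which belongs to all the sets $L_{s}$, serves as the time origin and is normalized to $0$. This lets us use bounds on single variables in the constraints, and single variables and their negatives in the objectives. Each of the other variables is assigned to a stage, and $L_{s}$ contains those assigned to stages later than $s$.

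A Boolean variable $v\in X_{s}$ is represented by a real variable $\xi_{v}$ of stage $s$. Let $\chi_{v}=1$ if $v$ is universal, and $\chi_{v}=0$ otherwise. We give the literal $v$ the value $\chi_{v}+\xi_{v}$, and the literal $\neg v$ the value $\chi_{v}-\xi_{v}$. Let $\psi_{c}(\bm{\xi})$ be the largest value of a literal in the clause $c$, and let $\Psi(\bm{\xi})=\min_{c}\psi_{c}(\bm{\xi})$.

Stage $2$ has variables $t$, $t'$ and $t_{c}$ for all clauses $c$. Stage $1$ has one variable $u$, and minimizes $\max(u,\zeta)$ subject to $-1\leq u\leq0$, where
\begin{equation*}
\zeta=\max\Big(\max_{c\ \text{positive}}(t-t_{c}),\ \max_{c\ \text{negative}}(t_{c}-t')\Big).
\end{equation*}
Stage $2$ minimizes $\max(t,-t')$. Its constraints are $u\geq0$ and, for each variable $v$ in a clause $c$,
\begin{equation*}
t_{c}\geq\chi_{v}+\xi_{v}\quad\text{if $c$ is positive},
\qquad
-t_{c}\geq\chi_{v}-\xi_{v}\quad\text{if $c$ is negative}.
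\end{equation*}
Stage $s\geq3$ has the constraints $-1\leq\xi_{v}\leq1$ for $v\in X_{s}$. It minimizes $-t$ if $s$ is odd, and $t$ if $s$ is even. All these objectives and constraints have the required form.

The value $u=0$ is optimal for stage $1$ if and only if $\zeta\geq0$. Hence every point of $F_{2}$ has $t\geq t_{c}\geq\psi_{c}(\bm{\xi})$ for a positive clause or $-t'\geq-t_{c}\geq\psi_{c}(\bm{\xi})$ for a negative clause. It follows that $\max(t,-t')\geq\Psi(\bm{\xi})$. Equality is reached by taking $t=-t'=\Psi(\bm{\xi})$ and $t_{c}=\pm\psi_{c}(\bm{\xi})$, with the sign of the clause. Thus, for a given $\bm{\xi}$, the largest value of $t$ on $S_{2}$ is $\Psi(\bm{\xi})$.

Let $V_{2}=\Psi$. Obtain $V_{s}$ from $V_{s-1}$ by maximizing, for odd $s$, or minimizing, for even $s$, over $\xi_{v}\in[-1,1]$ with $v\in X_{s}$. These functions are continuous, and $V_{\kappa}$ is a constant. By induction on $s\geq3$, for any values of the later variables, stage $s$ has an optimal solution, and $t=V_{s}$ at each such solution.

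Read $v$ as true if $\xi_{v}\geq0$, and as false otherwise. If the formula is true, the maximizing stages can follow a winning strategy with values $\pm1$. Every clause then contains a true literal, and every true literal has value at least $1$, so $V_{\kappa}\geq1$. If the formula is false, the minimizing stages can follow a winning strategy with values $\pm1$. Some clause then contains only false literals, and every false literal has value at most $0$, so $V_{\kappa}\leq0$.

For odd $\kappa$ and $\tau=-1$, the answer to the decision problem is therefore positive exactly when the formula is true. For even $\kappa$ and $\tau=0$, it is positive exactly when the formula is false. In both cases, the problem is $\Sigma^{P}_{\kappa-2}$-hard.
\end{proof}

\section{Discussion}
\label{s:discussion}

Theorem~\ref{T:main} shows that the parametric two-stage problem retains an explicit solution. Lemma~\ref{L:first} does the work that complementary slackness does in bilevel linear programming, and it leaves only polynomially many cases. Since the matrices in \eqref{P:main} are arbitrary, the theorem also covers start-start constraints, objectives such as the makespan, and first-stage release times or deadlines chosen by the second stage. For the last of these, it suffices to add the bounds as new coordinates in $L$.

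Theorem~\ref{T:stages} shows that, unless $P=NP$, no formula for three stages can be evaluated in polynomial time. For two stages, Proposition~\ref{P:components} concerns only the listing of all solutions. It leaves open whether the optimal value and one optimal schedule can be found in $O(N^{3-\varepsilon})$ operations for an arbitrary set $L$.

\end{document}
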